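# How Much Calendar Time Uncertainty Does a Recommender Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how poorly users must know a product's age for a recommender to overcome the cold start. We use the good-news model of Che and Hörner (2018), with commitment, private recommendations and a uniform prior on age. To each signal of the age, observed by the recommender, we attach an index $R$. Without background learning, exploration of an ex ante unappealing product is incentive compatible if $\theta R>1$ and impossible if $\theta R<1$, where $\theta$ is the initial growth rate of credibility when the age is known. Among signals that locate the age within a window of length $\varepsilon$, one permits exploration if and only if $\varepsilon>1/(e\theta)$. Rounding the age requires a window $e$ times as long. We also find the rates at which optimal welfare vanishes on either side of this threshold, and the shortest window that supports the first best. *JEL Codes:* D82, D83.

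## I. Introduction

Users of a platform rarely know exactly how long a product has been on offer. A video was posted "three weeks ago," and a song is a "new release." This imprecision affects how a recommendation is received. A user who knows that she is the first to arrive also knows that the recommendation rests on nothing. A user who might have arrived later may give it the benefit of the doubt.

Che and Hörner (2018) analyze the two extremes. If users know the product's age, the designer needs some background learning to seed her credibility, and without it nobody explores. If users know nothing about the age and their prior is sufficiently diffuse, the first best is incentive compatible (their Section VII.B). We ask how far the second result can be pushed toward the first.

The answer depends on the rate $\theta$ at which the designer's credibility initially grows when the age is known. We call a signal of the age a *clock*. With a uniform prior on age and a designer who sees each user's clock, we obtain three main results.

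First, we give a test for arbitrary clocks. Consider chains of users in which each might, for all she knows, have arrived before the previous one, and the last arrives no earlier than the date at which the chain began. The growth rate $R$ of the mass of such chains is the clock's *reach*. Exploration can start with no background learning if $\theta R>1$, and cannot if $\theta R<1$.

Second, we find a sharp lower bound on the uncertainty required. If every user knows the age to within a window of length $\varepsilon\le 1/(e\theta)$, then no clock and no policy can start exploration without background learning. With a little background learning, such uncertainty raises the growth rate of credibility by a factor of at most $e$. Any longer window suffices: the platform overstates the age to a small fraction of users and is accurate with the rest.

Third, a bounded window also suffices for the first best, and we compute the shortest one. Without background learning it is more than $e$ times the window needed to start.

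Section II gives an example and Section III the model. Sections IV and V contain the main results. Section VI treats finite shelf lives, privately observed clocks and general feedback. Section VII discusses earlier work, and Section VIII concludes. Proofs are in the appendices.

## II. Illustrative Example

A unit mass of agents arrives in each of four periods. A movie is good with probability $1/6$. It yields 1 if good and 0 if bad, and watching costs $2/5$. The designer starts with no information. If a mass $x\le1$ has watched a good movie in earlier periods, she has learned its quality with probability $x$.

Measure payoffs in units of $1/30$. An agent who is *spammed*, that is, told to watch regardless of news, gets $-7$. An agent told to watch only after good news gets $3x$.

Suppose first that the periods are cut into blocks of at most three consecutive periods, and agents know only their block. Take the first block in which anyone watches, and let $\alpha_1,\alpha_2,\alpha_3$ be the masses spammed in it. Its total payoff is at most
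$$-7(\alpha_1+\alpha_2+\alpha_3)+3\alpha_1+3(\alpha_1+\alpha_2)<0 .$$
So nobody ever watches.

Now let the windows overlap. Show the label "established" to all agents in period 4 and to a quarter of those in period 2. Show "new" to everyone else. Each agent still knows the date to within three consecutive periods. Spam two fifths of period 1, and the period 2 agents who see "established." The total payoffs of the two groups are
$$\text{new: }-7(0.4)+\tfrac34\cdot3(0.4)+3(0.65)=0.05,\qquad \text{established: }-7(0.25)+3(0.65)=0.2 .$$
Both groups comply. Neither would explore alone, but each benefits from the exploration of the other.

## III. Model

**The product.** We follow Che and Hörner. A unit flow of myopic agents arrives at each age $t\ge0$. The product is good with probability $p^0$. It yields 1 if good and 0 if bad, and consuming it costs $c\in(p^0,1)$. If it is good and a flow $\alpha_t$ consumes it, the designer receives conclusive news at rate $\lambda(\rho+\alpha_t)$. Here $\rho\ge0$ is *background learning*. Write
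$$\ell^0=\frac{p^0}{1-p^0},\qquad k=\frac c{1-c},\qquad \kappa=k-\ell^0>0,\qquad \theta=\frac{\lambda\ell^0}{\kappa}.$$

**Clocks.** A clock gives each agent a *reading* $s$, in a standard Borel space, whose distribution depends only on the age $t$. The designer observes both. Let $\Lambda(ds,dt)$ be the resulting measure on readings and ages. Its age marginal is Lebesgue measure. We assume that its reading marginal $\mu$ is $\sigma$-finite, so that $\Lambda=\mu(ds)P_s(dt)$ with each $P_s$ a proper posterior.

The *floor* $a(s)=\inf\operatorname{supp}P_s$ is the earliest age that the agent considers possible. The clock has *width* at most $\varepsilon$ if $P_s$ is concentrated on $[a(s),a(s)+\varepsilon]$ for almost every $s$.

**Policies.** The designer commits to a policy of private recommendations and may randomize secretly. As usual, richer messages add nothing, and there is no loss in always recommending after news. Let $\alpha(t,s)$ be the probability of a recommendation absent news, and $\alpha_t$ its average over the readings at age $t$. Set
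$$Z_t=\rho t+\int_0^t\alpha_u\,du,\qquad G(Z)=\ell^0(1-e^{-\lambda Z}),\qquad G_t=G(Z_t).$$

**Incentives.** In units of $(1-p^0)(1-c)$, an obedient agent receives $G_t-\alpha(t,s)(\kappa+G_t)$. This payoff is nondecreasing in $G_t$. A policy is *incentive compatible* if, for almost every $s$,
$$\int \mathbb E\big[G_t-\alpha(t,s)(\kappa+G_t)\big]\,P_s(dt)\ge0, \tag{1}$$
where $\mathbb E$ averages over the designer's randomization. An agent who is told not to consume knows that no news has arrived, so she complies.

Our negative results therefore cover every equilibrium. Our positive results exhibit an obedient equilibrium and do not assert that it is unique.

**Welfare.** Welfare is $W=\int_0^\infty e^{-rt}\,\mathbb E[G_t-\alpha_t(\kappa+G_t)]\,dt$. Let $\Phi(Z)=kZ-G(Z)/\lambda$, so that $\Phi'=\kappa+G$, and let $w=G-r\Phi$. For any nonnegative, nondecreasing Lipschitz path $\zeta$, integration by parts gives
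$$\int_0^\infty e^{-rt}\big[G(\zeta_t)-\dot\zeta_t(\kappa+G(\zeta_t))\big]dt=\Phi(\zeta_0)+\int_0^\infty e^{-rt}w(\zeta_t)\,dt. \tag{2}$$
The function $w$ is concave, with $w(0)=0$ and $w'(0)=\kappa(\theta-r)$. We assume $0<r<\theta$, since for $r\geq\theta$ exploration is not worthwhile. The maximizer $Z^*>0$ of $w$ is then the first-best amount of exploration when $\rho=0$.

With an exact clock, (1) gives Che and Hörner's spamming capacity $\alpha_t\le G_t/(\kappa+G_t)$. While $Z_t$ is small, their optimal policy thus has $\dot Z_t\approx\rho+\theta Z_t$.

## IV. When Can Exploration Start Itself?

Let $x(t)=\mathbb E G_t/(\lambda\ell^0)$. Then $\lambda x(t)$ is the probability that a good product is discovered by age $t$. The function $x$ is continuous, and $x(t)\le\min\{1/\lambda,\mathbb EZ_t\}$.

Every agent who arrives before $t$ has a floor below $t$. Integrating (1) over all readings with $a(s)<t$ therefore gives
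$$x(t)\le\rho t+\theta\,(Kx)(t),\qquad (Kx)(t):=\int \mathbf 1\{a(s)<t\}\,x(u)\,\Lambda(ds,du). \tag{3}$$
Exploration before $t$ must be paid for with information delivered to agents who think they might have arrived before $t$.

Iterating (3) leads to chains. A *chain from $T$* is a sequence of agents $(s_1,u_1),\dots,(s_n,u_n)$ with $a(s_i)<u_{i-1}$ for every $i$, where $u_0=T$. It *returns* if $u_n\ge T$. The $\Lambda^n$-measure of returning chains is $V_n(T)=(K^n\mathbf 1_{[T,\infty)})(T)$. Define the *reach* of the clock as
$$R=\sup_{n\ge1,\;T>0}V_n(T)^{1/n}\in[0,\infty].$$

**Proposition 1.** *Fix any clock.*

*(i) Suppose $\theta R<1$, and let $H=1/(1-\theta R)$. Every incentive-compatible policy satisfies $x(t)\le(\rho H/\theta)e^{H\theta t}$. In particular, there is no exploration if $\rho=0$.*

*(ii) Suppose $\theta R>1$ and $\rho=0$. Some incentive-compatible policy completes the first-best amount of exploration $Z^*$ by a finite date and yields positive welfare.*

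The policy in (ii) spams an agent only when the true age is close to the earliest she considers possible. Her exploration then benefits as many others as it can. The proposition does not decide the boundary case $\theta R=1$.

Reach can be computed for familiar clocks. Call a clock *additive* if $s=t-D$, where the error $D$ is independent of $t$.

**Proposition 2.**

*(i) Every clock of width at most $\varepsilon$ has $R\le e\varepsilon$.*

*(ii) Consider an additive clock with a bounded, nonconstant error, shifted so that $\min\operatorname{supp}D=0$. Then*
$$R=\min_{g>0}\frac{\mathbb E\,e^{gD}}{g}.$$

*(iii) The clock that rounds the age down to a multiple of $\varepsilon$ has $R=\varepsilon$.*

*(iv) An additive clock whose error has an everywhere positive density has $R=\infty$.*

The bound in (i) is sharp. Let the *$q$-clock* display $t+\varepsilon$ to a fraction $q\in(0,1)$ of agents and $t$ to the rest. After a shift, $D=0$ with probability $q$ and $D=\varepsilon$ otherwise. By (ii), $R\ge(1-q)e\varepsilon$.

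| Clock of width $\varepsilon$ | Reach | Threshold for $\theta\varepsilon$ |
|---|---|---|
| Rounding | $\varepsilon$ | $1$ |
| Uniform error | $\approx1.544\,\varepsilon$ | $\approx0.648$ |
| $q$-clock, as $q\to0$ | $e\varepsilon$ | $1/e\approx0.368$ |

By (iv), a Gaussian error of any positive variance allows exploration to start. No lower bound on the variance of the error can therefore replace the bound on width.

## V. The Value of an Inaccurate Clock

Let $W(\varepsilon,\rho)$ be the supremum of welfare over all clocks of width at most $\varepsilon$ and all incentive-compatible policies. Put
$$\varepsilon^*=\frac1{e\theta}.$$

**Proposition 3.**

*(i) Let $0<\varepsilon\le\varepsilon^*$, and let $g\in(\theta,e\theta]$ be the smallest root of $g=\theta e^{g\varepsilon}$. Under every clock of width at most $\varepsilon$, every incentive-compatible policy satisfies*
$$x(t)\le(e\rho/\theta)\,e^{gt}.$$
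*Hence there is no exploration if $\rho=0$. Moreover, $W(\varepsilon,\rho)=\rho^{\,r/g+o(1)}$ as $\rho\downarrow0$.*

*(ii) If $\varepsilon>\varepsilon^*$, then $W(\varepsilon,0)>0$. As $\varepsilon\downarrow\varepsilon^*$,*
$$\ln W(\varepsilon,0)\sim-\frac{\pi r\varepsilon^*}{\sqrt{2(\varepsilon/\varepsilon^*-1)}}.$$

To see why, consider a $q$-clock with small $q$. Spam at age $t$ is pooled with genuine recommendations at age $t+\varepsilon$. The equation $\dot Z_t=\theta Z_t$ is thus replaced by $\dot Z_t=\theta Z_{t+\varepsilon}$.

When $\theta\varepsilon\le1/e$, this equation has a real exponential solution, which needs a positive seed. When $\theta\varepsilon>1/e$, its characteristic roots are complex. It then has a solution that starts at zero and stays positive for more than $\varepsilon$ units of time, and the designer follows the rising part of that solution. Near the threshold this takes long, which explains the rate in (ii).

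We next ask how much uncertainty removes the incentive problem entirely. The first best spams everyone until some age $\tau$ and nobody afterwards (Che and Hörner, Proposition 1). Suppose $\tau>0$. Agents lose $\kappa$ before $\tau$ and gain $G_t$ after it. For $t\in[0,\tau]$, define the *payback date* $h(t)\ge\tau$ by
$$\int_\tau^{h(t)}G_u\,du=\kappa t,$$
where $G$ is evaluated along the first best.

**Proposition 4.** *For any $\rho\ge0$ with $\tau>0$, the first-best policy is incentive compatible under some clock of width at most $\varepsilon$ if and only if*
$$\varepsilon\ge\varepsilon^{FB}:=\max_{0\le t\le\tau}\,[h(t)-t].$$
*When $\rho=0$, we have $\tau=Z^*$ and*
$$\varepsilon^{FB}=\max\Big\{\tau,\ \frac{\lambda\tau}{\theta(1-e^{-\lambda\tau})}\Big\}>e\,\varepsilon^*.$$

The clock that attains this bound gives each exploring cohort the same reading as the cohort arriving at its payback date.

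## VI. Extensions

### VI.A. Finite Shelf Life

Che and Hörner make the prior on age proper by letting the unit flow of agents stop at a random time. Agents then weight age $t$ by a nonincreasing density $m(t)$. The lower bound survives.

**Proposition 5.** *Let $\rho=0$. If $m$ is positive, integrable and nonincreasing, no clock of width at most $\varepsilon^*$ permits exploration. If $m(t)=\xi e^{-\xi t}$ and $\varepsilon e^{-\xi\varepsilon}>\varepsilon^*$, some $q$-clock of width $\varepsilon$ does.*

### VI.B. Private Clocks

An agent's impression of the product's age may be her private information. The designer can ask for it before making a recommendation, but the agent may then lie to avoid spam. We return to the uniform prior.

**Proposition 6.** *Consider an additive clock whose error has a density on $[0,\varepsilon]$ that is bounded above and away from zero. If readings are private and the designer can ask agents to report them, both parts of Proposition 1 remain true.*

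The designer knows the true age, so she can spam anyone whose report is inconsistent with it. Densities of this kind can concentrate near $\varepsilon$, so their reach comes arbitrarily close to $e\varepsilon$. The threshold $\varepsilon^*$ is therefore the same for private clocks.

### VI.C. A General Signal Structure

For additive clocks in discrete time, the test extends to arbitrary feedback. One agent arrives in each period $t=1,2,\dots$. The $n$th consumption produces a signal $Y_n$, and the quality and signals have any joint law. Let $v_n$ be the posterior mean of the bounded net payoff from consumption after $n$ signals, with $v_0<0$. There is no background learning.

Agent $t$ has reading $t-D_t$, which the designer observes when he arrives. The errors are i.i.d. on $\{0,\dots,L\}$, are independent of quality and signals, and give both endpoints positive probability. For a policy that agents obey, let $U_s$ be the expected total payoff of agents with reading $s$. Incentive compatibility means that $U_s\ge0$ for all $s$. Define
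$$U(z)=\sum_sU_sz^s.$$
This is the objective of a planner who discounts each agent by his reading instead of his arrival date.

**Proposition 7.** *Suppose $\Pr[v_n>0]>0$ for some $n<L$. An incentive-compatible policy with $U_s>0$ for some $s$ exists if and only if, for every $z\in(0,1)$, some policy has $U(z)>0$ when incentives are ignored.*

The question thus reduces to a one-parameter family of ordinary bandit problems. For example, let $L\ge2$ and suppose that one consumption reveals the quality. The condition becomes
$$\mathbb E[v_1^+]\;\mathbb E[z^{-D}]\,\frac z{1-z}>|v_0|\quad\text{for all }z\in(0,1).$$
Some error distribution satisfies it if and only if $\mathbb E[v_1^+]/|v_0|>(L-1)^{L-1}/L^L$. The right side is asymptotic to $1/(eL)$.

## VII. Related Literature

The closest result is that of Che and Hörner (2018, Section VII.B). They show that the first best is incentive compatible when agents have no signal of the age and the expected shelf life is long enough. We allow arbitrary signals of the age and give necessary as well as sufficient conditions.

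Kremer, Mansour and Perry (2014) consider agents who know only the block in which they arrive. Such blocks correspond to our rounding clock, which overlapping windows improve on by a factor approaching $e$. Mansour, Slivkins and Syrgkanis (2020) and Sellke and Slivkins (2021) identify which actions can be explored when arrival times are known. Under their conditions, an action that is a priori worse than a known safe option cannot be.

Ramalingam, Bastani and Roth (2026) show that low-regret algorithms are approximately incentive compatible when beliefs about arrival times are sufficiently dispersed. Their setting is more general than ours, with many actions and no common prior. We require exact incentive compatibility and find the least uncertainty that delivers it. Uncertainty about the order of moves also provides incentives in Gershkov and Szentes (2009), Gallice and Monzón (2019) and Doval and Ely (2020).

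Three mathematical ideas come from elsewhere. The constant $1/e$ and its discrete counterpart are the classical oscillation thresholds for equations with a shifted argument (see Győri and Ladas 1991). Comparison with an exponential times a sine near a double root is familiar from Brunet and Derrida (1997). Finally, Cantor and Lippman (1983, 1995) and Adler and Gale (1997) relate the possibility of financing repeatable projects without capital to positive present value at every interest rate. Proposition 7 applies their principle, with readings as dates and incentive slack as cash.

## VIII. Conclusion

Uncertainty about a product's age can take the place of background learning, but only beyond a threshold. In the good-news model, a window of length $1/(e\theta)$ or less never suffices, and any longer window suffices under a suitable timestamp. The form of the imprecision matters: an occasional overstatement of the age works in a shorter window than uniform noise or rounding.

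Two questions remain open. We have found welfare rates, but not the exact optimal policy, for widths below $\varepsilon^{FB}$. We also do not know how much uncertainty is needed if exploration must occur in every equilibrium when background learning is small.

## Appendix I. Proof of Proposition 1

*Part (i).* Let $S(T)=\sum_{n\ge0}\theta^n(K^n1)(T)$. This is the total mass of chains from $T$ when a chain of length $n$ has weight $\theta^n$. Call $i\ge1$ a *record* if $u_i<\min_{j<i}u_j$, and let $S_j(T)$ be the contribution of chains with exactly $j$ records.

A nonempty chain with no record returns. Hence $S_0(T)\le\sum_{n\ge0}(\theta R)^n=H$.

Split a chain with $j+1$ records at its first record. The part before it has no record. The record agent arrives at some $u<T$, and we drop the restriction on his floor. The remainder is a chain from $u$ with $j$ records. Since the age marginal of $\Lambda$ is Lebesgue measure,
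$$S_{j+1}(T)\le H\theta\int_0^TS_j(u)\,du .$$
Thus $S_j(T)\le H(H\theta T)^j/j!$ and $S(T)\le He^{H\theta T}$. In particular, $\theta^n(K^n1)(T)\to0$.

We have $t\le(K1)(t)$ and $x\le1/\lambda$. Iterating (3) gives
$$x\le\frac\rho\theta\sum_{n=1}^N\theta^nK^n1+\frac1\lambda\theta^NK^N1 .$$
Letting $N\to\infty$ proves (i).

*Part (ii).* Choose $n$, $T$ and $\theta'\in(0,\theta)$ with $\theta'^nV_n(T)>1$. For $\delta,\beta>0$, let $I_s=[a(s),a(s)+\delta]$ and define
$$A=\{s: a(s)\le1/\beta,\ P_s(I_s)\ge\beta\},\qquad (\tilde Kf)(t)=\int\mathbf 1\{s\in A,\ a(s)+\delta\le t\}\,f(u)\,\Lambda(ds,du).$$
By the definition of the floor, $P_s(I_s)>0$. Monotone convergence therefore lets us choose first $\delta$ and then $\beta$ so that $\theta'^n(\tilde K^n\mathbf 1_{[T,\infty)})(T)\ge1$.

Put $t_1=1/\beta+\delta$. Then $\beta\mu(A)\le t_1$, so $\tilde K$ maps bounded nonnegative functions to bounded, nonnegative, nondecreasing ones. Consequently $(\theta'\tilde K)^n\mathbf 1_{[T,\infty)}\ge\mathbf 1_{[T,\infty)}$. The bounded nondecreasing function
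$$\psi=\sum_{j=0}^{n-1}(\theta'\tilde K)^j\mathbf 1_{[T,\infty)}$$
therefore satisfies $\theta'\tilde K\psi\ge\psi$ and $\psi(T)\ge1$.

Write $\bar\psi(s)=\int\psi\,dP_s$. For small $\eta>0$, define the *launch*
$$\alpha(t,s)=\eta\,\theta'\,\bar\psi(s)\,\frac{\mathbf 1\{s\in A,\ t\in I_s\}}{P_s(I_s)}. \tag{4}$$
For small $\eta$ this is at most $1/2$, and it vanishes after $t_1$. It produces
$$Z_t\ge\eta\theta'(\tilde K\psi)(t)\ge\eta\psi(t),$$
and its total exploration $\bar Z$ is positive and of order $\eta$.

For reading $s$, the cost term in (1) is at most $\kappa(1+\theta\bar Z)\,\eta\theta'\bar\psi(s)$. The benefit $\int G_t\,dP_s$ is at least $\kappa(1-\lambda\bar Z)\,\eta\theta\bar\psi(s)$. Let $\sigma=(1-\theta'/\theta)/2$. For small $\eta$ we have $\bar Z<Z^*$, and for every $s$ the cost is at most $1-\sigma$ times the benefit.

After $t_1$, spam every agent with probability $\sigma G_t/(\kappa+G_t)\le1/2$ until $Z_t=Z^*$. This takes finite time. It leaves the launch costs unchanged, can only raise $G_t$, and uses at most the unspent share $\sigma$ of the benefit. So (1) holds. Welfare is positive by (2), because $w>0$ on $(0,Z^*]$. ∎

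## Appendix II. Proof of Proposition 2

(i) In a chain, $e_i:=u_{i-1}+\varepsilon-u_i>0$ almost everywhere. If the chain returns, then $\sum_ie_i\le n\varepsilon$. The map from $(u_i)$ to $(e_i)$ preserves volume, so
$$V_n(T)\le(n\varepsilon)^n/n!\le(e\varepsilon)^n.$$

(ii) Let $D\le\varepsilon$. We have $a(s)\ge s$, with equality for $s\ge0$. Given the errors $D_1,\dots,D_n$, put $e_i=u_{i-1}+D_i-u_i$. A returning chain satisfies $e_i>0$ and $\sum_ie_i\le\sum_iD_i$. Conversely, these inequalities imply that every reading is at least $T-n\varepsilon$. For $T\ge n\varepsilon$, they therefore describe the returning chains exactly. Hence
$$V_n(T)\le c_n:=\frac{\mathbb E(D_1+\dots+D_n)^n}{n!},\qquad\text{with equality for }T\ge n\varepsilon. \tag{5}$$

Let $M(g)=\mathbb Ee^{gD}$. Since $d^n/n!\le e^{gd}/g^n$ for $d\ge0$, we have $c_n\le(M(g)/g)^n$ for every $g>0$.

The function $M(g)/g$ diverges at $0$ and at $\infty$. It thus has a minimizer $g$, at which $gM'(g)=M(g)$. Then $z\mapsto M(gz)/M(g)$ is the generating function of a random variable $N$ with mean 1, finite variance and support $\{0,1,2,\dots\}$. As $c_n$ is the coefficient of $z^n$ in $M(z)^n$,
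$$c_n=(M(g)/g)^n\Pr[N_1+\dots+N_n=n]$$
for independent copies $N_i$ of $N$. By the local central limit theorem, this probability is of order $n^{-1/2}$. So $c_n^{1/n}\to M(g)/g$.

(iii) A chain never moves to a later cell. A returning chain therefore stays in one cell, and $V_n(T)\le\varepsilon^n$. Also $V_1(T)\to\varepsilon$ as $T\downarrow0$.

(iv) Every floor is zero, so $V_1(T)=\infty$. ∎

## Appendix III. Proof of Proposition 3

For a clock of width at most $\varepsilon$, inequality (3) gives
$$x(t)\le\rho t+\theta\int_0^{t+\varepsilon}x(u)\,du . \tag{6}$$
We also use $W\le\lambda\ell^0\int_0^\infty e^{-rt}x(t)\,dt$.

*Step 1: upper bounds in (i).* The function $\tilde x=x+\rho/\theta$ satisfies $\tilde x(t)\le\rho/\theta+\theta\int_0^{t+\varepsilon}\tilde x$. It is bounded and continuous, so $\tilde x(t)e^{-gt}$ attains a maximum $B$ at some $t_0$. Using $\theta e^{g\varepsilon}=g$,
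$$Be^{gt_0}\le\rho/\theta+B\big(e^{gt_0}-\theta/g\big).$$
Thus $B\le\rho g/\theta^2\le e\rho/\theta$, which proves the bound on $x$. Together with $x\le1/\lambda$ and $r<g$, it gives $W=O(\rho^{r/g})$.

*Step 2: upper bound in (ii).* Let $\rho=0$ and $\theta\varepsilon>1/e$. Choose $y\in(0,\pi)$ with
$$\theta\varepsilon=\frac y{\sin y}\,e^{-y\cot y},\quad\text{and set}\quad \nu=\frac{y\cot y}\varepsilon,\qquad \varphi(t)=e^{\nu t}\sin\frac{yt}\varepsilon. \tag{7}$$
Such a $y$ exists because the expression in $y$ increases from $1/e$ to $\infty$. The number $\nu+iy/\varepsilon$ solves $z=\theta e^{z\varepsilon}$, so $\varphi'(t)=\theta\varphi(t+\varepsilon)$. Expanding (7) gives $\varepsilon/\varepsilon^*=1+y^2/2+O(y^4)$. Hence, as $\varepsilon\downarrow\varepsilon^*$,
$$y\sim\sqrt{2(\varepsilon/\varepsilon^*-1)},\qquad \nu\to e\theta>r.$$

Assume $y\le\pi/4$. Let $T=\pi\varepsilon/y-3\varepsilon$ and $f(t)=\varphi(t+2\varepsilon)$. Then $f>0$ on $[0,T]$, and
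$$\theta\int_0^{t+\varepsilon}f=f(t)-\varphi(\varepsilon)<f(t).$$
By (6), a positive maximum of $x/f$ on $[0,T]$ cannot be attained at any $t\le T-\varepsilon$. On $[T-\varepsilon,T]$ we have $f\ge e^{\nu(T+\varepsilon)}\sin y$. Since $x\le1/\lambda$ and $\nu\varepsilon\le1$, it follows that
$$x(t)\le\frac{e}{\lambda\sin y}\,e^{-\nu(T-t)}\qquad(0\le t\le T).$$
Therefore $W=O(e^{-rT}/y)$, and $\ln W(\varepsilon,0)\le-\pi r\varepsilon/y+O(\ln(1/y))$.

*Step 3: a policy for the $q$-clock.* Spam only agents whose reading overstates the age, with total flow $\alpha_t\le q$. Reading $t+\varepsilon$ puts probability $q$ on age $t$ and $1-q$ on age $t+\varepsilon$. So (1) holds if
$$\alpha_t(\kappa+G_t)\le(1-q)G_{t+\varepsilon}. \tag{8}$$
Payoffs are nondecreasing in $G_t$. We may therefore check incentives and bound welfare with $Z$ replaced by any smaller path.

Put $\theta'=(1-q)^3\theta$ and $\eta=q/(\lambda+\theta)$, with $q$ small enough that $\eta\le Z^*$. For $Z\le\eta$,
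$$G(Z)\ge(1-q)\kappa\theta Z,\qquad \kappa+G(Z)\le\kappa/(1-q).$$

Suppose that $T>\varepsilon$ and that $\varphi$ has the following properties:

- it solves $\varphi'(t)=\theta'\varphi(t+\varepsilon)$;
- it is positive on $(0,T)$ and negative on $(T,T+\varepsilon)$;
- $\varphi(0)\le\rho$ and $\varphi(T-\varepsilon)=\eta$.

Then $\varphi$ rises on $[0,T-\varepsilon]$ and falls on $[T-\varepsilon,T]$. Let $\zeta_t=\varphi(\min\{t,T-\varepsilon\})$. Send no spam before age 1, and set $\alpha_{1+t}=\dot\zeta_t$. Then $Z_{1+t}\ge\zeta_t$ and $\dot\zeta_t\le\theta'\zeta_{t+\varepsilon}\le q$. Moreover,
$$\dot\zeta_t\big(\kappa+G(\zeta_t)\big)\le(1-q)^2\kappa\theta\,\zeta_{t+\varepsilon}\le(1-q)G(\zeta_{t+\varepsilon}).$$
So the policy is incentive compatible. By (2),
$$W\ge e^{-r(1+T)}w(\eta)/r. \tag{9}$$

*Step 4: lower bounds on welfare.* In case (i), the equation $z=\theta'e^{z\varepsilon}$ has real roots $g_1<g_2$, and $g_1\to g$ as $q\to0$. Take
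$$\varphi(t)=C\big(e^{g_1(t-T)}-e^{g_2(t-T)}\big).$$
The constant $C$ is fixed by $\varphi(T-\varepsilon)=\eta$ and does not depend on $T$. For small $\rho$, the choice $T=\ln(C/\rho)/g_1$ meets the conditions of Step 3. Then (9) gives $W\ge c_q\rho^{r/g_1}$, with $c_q>0$ independent of $\rho$. Letting $q\to0$ completes (i).

In case (ii), choose $q$ with $\theta'\varepsilon>1/e$. Take a suitable multiple of the function in (7), computed for $\theta'$, and let $y'$ be its angle. Then $\varphi(0)=0$ and $T=\pi\varepsilon/y'>\varepsilon$, so (9) gives $W(\varepsilon,0)>0$. As $\varepsilon\downarrow\varepsilon^*$, take $q=y^3$. Then $y'\sim y$ and $|\ln w(\eta)|=O(\ln(1/y))$, so (9) matches Step 2. ∎

## Appendix IV. Proofs of Propositions 4–6

*Proof of Proposition 4.* Suppose that the first best is incentive compatible, and integrate (1) over $\{a(s)<t\}$ for $t\in(0,\tau]$. Losses are at least $\kappa t$. Gains come only from ages in $(\tau,t+\varepsilon)$. Hence $t+\varepsilon\ge h(t)$, and continuity extends this to $t=0$.

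Conversely, give ages $t$ and $h(t)$ the same reading for each $t\in(0,\tau)$, and reveal all other ages. This clock has width at most $\varepsilon^{FB}$. Given a shared reading, the odds of $h(t)$ against $t$ are $h'(t)=\kappa/G_{h(t)}$. The expected payoff is proportional to $-\kappa+h'(t)G_{h(t)}=0$, so (1) holds.

If $\rho=0$, then $h(t)=\tau+\kappa t/G(\tau)$ is affine, and the maximum of $h(t)-t$ is at an endpoint. The last inequality follows from $\lambda\tau>1-e^{-\lambda\tau}$. ∎

*Proof of Proposition 5.* Take $\varepsilon=\varepsilon^*$ and $g=e\theta$, so that $\lambda\ell^0e^{g\varepsilon}/g=\kappa$. Weight the constraint of reading $s$ by $e^{-ga(s)}$, which lies between $e^{-gt}$ and $e^{g\varepsilon}e^{-gt}$ at the true age $t$. If there is any exploration, integrating the constraints gives
$$\begin{aligned}
\kappa\int m(t)e^{-gt}\,\mathbb E\alpha_t\,dt&\le e^{g\varepsilon}\int m(t)e^{-gt}\,\mathbb EG_t\,dt\\
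&<\lambda\ell^0e^{g\varepsilon}\int m(t)e^{-gt}\int_0^t\mathbb E\alpha_u\,du\,dt\\
&\le\kappa\int m(u)e^{-gu}\,\mathbb E\alpha_u\,du .
\end{aligned}$$
The last step uses $m(t)\le m(u)$ for $t\ge u$. This is a contradiction.

For exponential $m$, the right side of (8) is multiplied by $e^{-\xi\varepsilon}$. The construction for case (ii) in Appendix III applies with $\theta'=(1-q)^3\theta e^{-\xi\varepsilon}$. ∎

*Proof of Proposition 6.* A designer who sees the readings can replicate any equilibrium of a reporting mechanism. So part (i) of Proposition 1 persists.

For part (ii), (5) lets us take $T=(n+1)\varepsilon$ in Appendix I. All readings in returning chains then lie in $[\varepsilon,\bar s]$, where $\bar s=T+n\varepsilon$. We may use this interval as $A$, with $\delta<\varepsilon$.

In (4), replace $\mathbf 1\{s\in A\}$ by a Lipschitz function with values in $[0,1]$ that equals 1 on $A$ and 0 outside $[0,\bar s+1]$. Take $t_1=\bar s+1+\delta$. This adds exploration of order $\eta$ and preserves the cost bound for each reading, so the proof in Appendix I goes through.

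Since $\psi$ is bounded and monotone and the error density is bounded, $\bar\psi$ is Lipschitz on $[0,\infty)$. The launch therefore has the form $\eta\,b(s)\mathbf 1\{s\le t\le s+\delta\}$, where $b$ is bounded, Lipschitz and zero for $s\le0$.

Treat a report $s'$ as the true reading if $t\in[s',s'+\varepsilon]$. Otherwise, recommend regardless of news. Consider an agent with reading $s\ge0$ who reports $s'$ and obeys, and let $d=\min\{|s-s'|,\varepsilon\}$.

- She is found inconsistent with probability at least $d$ times the lower bound on the density. In that event her spam probability rises from at most $1/2$ to 1. This costs her at least $c_1d$, with $c_1>0$ independent of $\eta$.
- The two launch schedules differ by $O(\eta d)$ in $L^1(dt)$, and spam after $t_1$ does not depend on the report. She therefore saves at most $c_2\eta d$.

For small $\eta$, lying is unprofitable. An agent with $s<0$ receives no launch spam when truthful, so she cannot gain either.

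Finally, after any report, never consuming yields 0 and always consuming yields $-\kappa$. Consuming only when told not to yields at most 0, since that message implies no news. Truthful obedience is thus optimal. ∎

## Appendix V. Proof of Proposition 7

If all $U_s\ge0$ and one is positive, then $U(z)>0$ on $(0,1)$. This proves necessity.

For sufficiency, call a policy *finite* if it makes no recommendation after some fixed period. Let $\mathcal C$ be the set of nonnegative multiples of the Laurent polynomials $U$ of finite policies. A secret lottery over policies averages their polynomials, and delaying a policy by one period multiplies its polynomial by $z$. So $\mathcal C$ is closed under addition and under multiplication by polynomials with nonnegative coefficients.

*Step 1: extreme values of $z$.* Consider the following policy. In each period $t\le n$, recommend if $D_1=\dots=D_t=0$. If all $n$ agents consumed and $v_n>0$, recommend for $J$ more periods. Let $U^0$ be its polynomial.

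The first $n$ consumers have readings in $\{1,\dots,n\}$, and later consumers contribute nonnegative terms. The lowest coefficient of $U^0$, at reading $n+1-L\le0$, is therefore positive. So $U^0>0$ near zero.

For $z\ge1$, the first $n$ periods lose at most a constant times $z^n$. Each period from $n+L$ to $n+J$ gains at least $\Pr[D=0]^n\,\mathbb E[v_n^+]\,z^n$. For large $J$, then, $U^0>0$ on $[1,\infty)$, and its highest coefficient is positive.

*Step 2: one policy for all $z$.* Payoffs are bounded, so any policy with $U(z)>0$ at a given $z\in(0,1)$ can be truncated to a finite policy with the same property. By compactness, there are nonzero $U^0,\dots,U^I\in\mathcal C$ such that at every $z>0$ at least one is positive.

Write $U^j(z)=z^{i_j}P_j(z)$, where $P_j$ is a polynomial of degree $d_j$ with $P_j(0)\ne0$. With $u=z/(1+z)$, the function $p_j(u)=P_j(z)/(1+z)^{d_j}$ is a polynomial in $u$. By Step 1, $p_0(0)$ and $p_0(1)$ are positive. Hence $\sum_jp_j^+p_j>0$ on $[0,1]$.

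Replace each $p_j^+$ by its Bernstein polynomial of degree $N$. For large $N$, the sum remains positive by uniform convergence. Each Bernstein polynomial equals $Q_j(z)/(1+z)^N$, where $Q_j$ has nonnegative coefficients. With $d=\max_jd_j$ and $i=\max_ji_j$, we obtain
$$\hat U(z)=\sum_jQ_j(z)(1+z)^{d-d_j}z^{i-i_j}U^j(z)\in\mathcal C,$$
which is positive on $(0,\infty)$.

*Step 3: nonnegative coefficients.* We use Pólya's (1928) theorem in one variable: if a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^NP(z)$ has nonnegative coefficients for all large $N$. Apply it to $\hat U$ divided by its lowest power of $z$. For large $N$, $(1+z)^N\hat U$ is then a nonzero element of $\mathcal C$ with nonnegative coefficients. The corresponding policy is incentive compatible and has $U_s>0$ for some $s$. ∎
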